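\documentclass[10pt,aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\nb}{\bar{n}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Change Detection without False Alarms near the Capacity
of the Pure-Loss Optical Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tap on a pure-loss optical channel can be detected with no false alarms
when the receiver knows the probe. We determine how the latency of such
detection scales when the light instead carries an unknown message at a rate
within $\delta$ of capacity. Pilot pulses give a latency of order $1/\delta$.
For unassisted communication, we show that the optimal latency is
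$\Theta(\ln(1/\delta))$ for every fixed transmittance drop and input photon
number. For entanglement-assisted communication, with prechange transmittance
$\eta_0\ge1/2$ and a monitor that sees the signal modes but not the idlers,
there is a sharp threshold. The optimal latency is $\Theta(\ln(1/\delta))$ if
the tap removes more than $1-\eta_0$ photons per mode, and $\Theta(1/\delta)$
otherwise. Above the threshold, if the postchange transmittance is at least
$\eta_0(1-\eta_0)$, we find the exact exponent for detection from a single
frame. It fixes the asymptotic latency to within a factor of two.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A fiber that carries data can also report on its own condition. A tap lowers
the transmittance, and the receiver should notice this soon without raising
false alarms. In the usual theory of quickest detection, a mean time $\gamma$
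between false alarms costs a latency of about $\ln\gamma/D$. Here $D$ is the
relative entropy between the post- and prechange observations \cite{Lorden},
or the quantum relative entropy (QRE) when quantum states are observed
\cite{Fanizza,John}.

Guha \emph{et al.}~\cite{Guha} and Gong and Guha \cite{GongGuha} observed that
$D$ can be infinite in a pure-loss channel. A known coherent state, or a
two-mode squeezed vacuum, can be nulled by the receiver, so that one click
proves that the transmittance has changed. Reference~\cite{Guha} leaves open
the optimal trade-off between detection and communication.
Reference~\cite{GongGuha} stresses that the detector does not know the codeword
and therefore sees a mixture, and compares particular transceivers in that
setting. Nulling and communication pull in opposite directions. Nulling
requires the prechange state to have a kernel, whereas a capacity-achieving
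ensemble averages to a thermal state, which has none.

We ask how far the two can be reconciled. The transmittance drops from
$\eta_0$ to $\eta_1$ at an unknown time, the input has $\nb$ photons per mode,
the rate must be within $\delta$ of capacity, and false alarms are forbidden.
The obvious method is to null an occasional known pilot pulse, which gives a
latency of order $1/\delta$. We know of no earlier scheme with a better
scaling.

We show that for unassisted communication the optimal latency is of order
$\ln(1/\delta)$, however weak the tap. For entanglement-assisted communication
with $\eta_0\ge1/2$ and a monitor that has no access to the idlers, the latency
is of order $\ln(1/\delta)$ when
\begin{equation}\label{eq:threshold}
 \nb>\nb_*:=\frac{1-\eta_0}{\eta_0-\eta_1}.
\end{equation}
At and below this value, pilots are optimal up to a constant factor. The
threshold has a simple meaning. Pass the tapped light through a quantum-limited
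amplifier of gain $1/\eta_0$. Condition \eqref{eq:threshold} says that the
result, including the amplifier noise, is still dimmer than the light that was
sent.

Earlier trade-offs concern different regimes. Seo and Lim \cite{SeoLim} study
the rate against the coefficient of $\ln\gamma$ for classical channels, with
the codeword known to the detector. Error exponents for identifying a channel
from an unknown codeword are studied in Refs.~\cite{Weinberger,JCS}. Pilot-based
optical alarms appear in Ref.~\cite{alarm}. Our lower bounds start from the
known principle that a good code imitates the capacity-achieving output
\cite{ShamaiVerdu}, and use the duality between loss and amplification
\cite{Ivan}. Our codewords lie in the kernel of a polynomial in the annihilation
operators, as do those of cat and tiger codes \cite{cat,tiger}. The new point is
that this kernel can hold a nearly thermal ensemble and still reject a slightly
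dimmer one.

Section~\ref{sec:model} defines the problem and states the latency theorems.
Section~\ref{sec:frame} treats a single frame of nearly thermal light, where
the threshold and the exponent arise. Section~\ref{sec:joint} passes from frames
to codes. The two constructions are carried out in the appendices.

\section{Capacity and latency without false alarms}\label{sec:model}

Fix $0<\eta_1<\eta_0<1$ and $\nb>0$. All implied constants may depend on these
three known numbers. Put $\nb_0=\eta_0\nb$, $\nb_1=\eta_1\nb$, and
$q=\nb/(1+\nb)$. Let $\cE_\eta$ be the pure-loss channel of transmittance $\eta$
acting on each signal mode. Let $\theta_x$ be the thermal state with $x$ photons
per mode, on as many modes as the context requires. With
$g(x)=(1+x)\ln(1+x)-x\ln x$, the unassisted and entanglement-assisted capacities
before the change are \cite{Giovannetti,HolevoWerner,BSST}
\begin{equation}
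 C=g(\nb_0),\qquad C_{\rm E}=g(\nb)+g(\nb_0)-g(\nb-\nb_0).
\end{equation}

A code of length $n$ maps a uniformly random message to an arbitrary $n$-mode
state, with at most $n\nb$ photons on average. An assisted code may use any
preshared state, and we call the receiver's share the idlers. There is no
feedback. A \emph{monitor} processes the output modes as they arrive and may
raise an alarm at a time $n_d$. It has unlimited quantum memory and knows the
codebook, but it is not told the message. The decoder acts after the monitor.

If there is no change, the alarm probability must be exactly zero. A change at
time $n_c$ means that the modes $n_c+1,n_c+2,\dots$ have transmittance $\eta_1$.
The latency is
\begin{equation}
 \max_{0\le n_c<n}\bE_{n_c}\bigl[\min(n_d,n)-n_c\bigr].
\end{equation}
Let $\tau(\delta)$ be the infimum of the latency bounds met by sequences of
unassisted codes with $n\to\infty$, asymptotic rate at least $C-\delta$, and
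vanishing decoding error in the absence of a change. Define
$\tau_{\rm E}(\delta)$ in the same way for assisted codes and rate
$C_{\rm E}-\delta$. Define $\tau_{\rm E}^{\rm in}(\delta)\ge\tau_{\rm E}(\delta)$
by also requiring an \emph{in-line} monitor, which has no access to the idlers.

\begin{theorem}\label{thm:unassisted}
Let $D_{\rm th}=D(\theta_{\nb_1}\|\theta_{\nb_0})$ for one mode. As $\delta\to0$,
\begin{equation}
 (1-o(1))\frac{\ln(1/\delta)}{D_{\rm th}}\le\tau(\delta)=O(\ln(1/\delta)).
\end{equation}
The lower bound also holds for $\tau_{\rm E}(\delta)$.
\end{theorem}

The assisted result involves two exponents. Let
$d(x)=D(\theta_x\|\theta_{\nb})=x\ln\frac{x}{\nb}-(1+x)\ln\frac{1+x}{1+\nb}$, and
define
\begin{equation}\label{eq:chi}
 \chi_\eta(x)=\max_{\kappa\ge0}\int_0^\kappa
 \ln\frac{\eta(1+x+u)}{1+\nb_1+u}\,du .
\end{equation}
This vanishes for $x\le x_\eta:=(1+\nb_1)/\eta-1$. For $x\ge x_\eta$,
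\begin{equation}\label{eq:chi2}
 \chi_\eta(x)=(1+\nb_1)\ln\frac{1+\nb_1}{\eta(1+x)}
 +(x-\nb_1)\ln\frac{x-\nb_1}{(1-\eta)(1+x)},
 \qquad
 \chi_\eta'(x)=\ln\frac{x-\nb_1}{(1-\eta)(1+x)} .
\end{equation}
For $\nb>\nb_*$, which is equivalent to $x_{\eta_0}<\nb$, set
\begin{equation}\label{eq:E}
 E=\min_{x\ge0}\,[d(x)+\chi_{\eta_0}(x)],\qquad
 E'=\min_{x\ge0}\,[d(x)+\chi_{\eta_0}(x)-\chi_{q\eta_0}(x)].
\end{equation}
The first minimum is attained at the root $x_*\in(x_{\eta_0},\nb)$ of the
quadratic equation $x(x-\nb_1)=(1-\eta_0)q(1+x)^2$.

\begin{theorem}\label{thm:assisted}
Let $\eta_0\ge1/2$ and $\delta\to0$.

(a) If $\nb\le\nb_*$, then $\tau_{\rm E}^{\rm in}(\delta)=\Theta(1/\delta)$.

(b) If $\nb>\nb_*$, then $0<E'\le E$ and
\begin{equation}
 (1-o(1))\frac{\ln(1/\delta)}{E}\le\tau_{\rm E}^{\rm in}(\delta)
 \le(2+o(1))\frac{\ln(1/\delta)}{E'} .
\end{equation}
Moreover, $E'=E$ whenever $\eta_1\ge\eta_0(1-\eta_0)$.
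\end{theorem}

Only the lower bounds use $\eta_0\ge1/2$. Hence, above the threshold,
$\tau_{\rm E}(\delta)=\Theta(\ln(1/\delta))$ for every $\eta_0$. The condition for
$E'=E$ always holds if $\eta_1\ge1/4$. For the transmittances $\eta_0=0.9$ and
$\eta_1=0.8$ used in Ref.~\cite{GongGuha}, the threshold is exactly one photon
per mode. At $\nb=5$ one finds $E=E'\approx3.4\times10^{-3}$ and
$D_{\rm th}\approx5.4\times10^{-3}$.

\section{Detection with a nearly thermal frame}\label{sec:frame}

Consider a frame of $L$ modes with input state $\rho$, and let $\Pi$ project onto
the kernel of $\cE_{\eta_0}(\rho)$. A measurement operator that never fires
before the change is at most $\Pi$. The largest detection probability without
false alarms is therefore
\begin{equation}\label{eq:pd}
 p_{\rm d}(\rho)=\Tr\Pi\,\cE_{\eta_1}(\rho).
\end{equation}
Let $\Delta_L$ be the infimum of $D(\rho\|\theta_{\nb})$ over all $L$-mode states
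with $p_{\rm d}(\rho)\ge1/2$.

\begin{theorem}\label{thm:frame}
Let $L\to\infty$. If $\nb\le\nb_*$, then $1/6\le\Delta_L=O(1)$. If $\nb>\nb_*$,
then $0<E'\le E$ and
\begin{equation}
 e^{-L(E+o(1))}\le\Delta_L\le e^{-L(E'-o(1))}.
\end{equation}
If, in the latter case, $\eta_1\ge\eta_0(1-\eta_0)$, then $E'=E$ and so
$-L^{-1}\ln\Delta_L\to E$.
\end{theorem}

We first state a converse and a construction and deduce the theorem from them.
We then prove the converse. It allows a side system $V$, which will hold the
monitor's memory. The channels do not act on $V$, and $p_{\rm d}$ is still
defined by Eq.~\eqref{eq:pd}.

\begin{proposition}\label{prop:converse}
Let $\rho$ be a state of $V$ and $L$ input modes with
$D(\rho\|\rho_V\otimes\theta_{\nb})\le\epsilon$.

(a) If $\nb\le\nb_*$, then $p_{\rm d}(\rho)\le\epsilon+\sqrt{\epsilon/2}$ for
every $L$.

(b) If $\nb>\nb_*$ and $\epsilon\le e^{-L(E+\zeta)}$ for a fixed $\zeta>0$, then
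$p_{\rm d}(\rho)\to0$ as $L\to\infty$, uniformly in $V$ and $\rho$.
\end{proposition}

\begin{proposition}\label{prop:construction}
If $\nb>\nb_*$, then for all large $L$ there is an $L$-mode state $\rho$ with mean
photon number $L\nb$, $p_{\rm d}(\rho)=1-o(1)$, and
$D(\rho\|\theta_{\nb})\le e^{-L(E'-o(1))}$.
\end{proposition}

Proposition~\ref{prop:construction} is proved in Appendix~\ref{app:thermal}. Its
state is, up to a small adjustment of the energy, a thermal state projected onto
the kernel of a random polynomial of degree proportional to $L$.

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
We begin with the exponents. Since $0\le\chi_{q\eta_0}\le\chi_{\eta_0}$, we have
$0\le E'\le E$. The function $d$ tends to infinity and vanishes only at $\nb$,
where $\chi_{q\eta_0}<\chi_{\eta_0}$. Hence $E'>0$. The two functions minimized
in Eq.~\eqref{eq:E} agree for $x\le x_{q\eta_0}$. Beyond that point the second
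has derivative
\[
 \ln\frac{x(1-q\eta_0)}{q(1+x)(1-\eta_0)},
\]
which is positive for $x>(1-\eta_0)\nb$. If $\eta_1\ge\eta_0(1-\eta_0)$, then
$x_{q\eta_0}>\nb_1/\eta_0\ge(1-\eta_0)\nb$. The second minimum is then attained
where the functions agree, and $E'=E$.

The bounds on $\Delta_L$ follow from the two propositions, except for
$\Delta_L=O(1)$. For this, replace $k$ modes of $\theta_{\nb}$ by coherent pilots
$\ket{\sqrt{\nb}}$. The mean photon number is unchanged, and
\begin{equation}\label{eq:pilot}
 D(\rho\|\theta_{\nb})=k\,g(\nb),\qquad
 p_{\rm d}(\rho)=1-e^{-k\nb(\sqrt{\eta_0}-\sqrt{\eta_1})^2}.
\end{equation}
A fixed $k$ gives $p_{\rm d}\ge1/2$.
\end{proof}

\subsection{Converse at and below the threshold}

Write $a=(a_1,\dots,a_L)$ for the annihilation operators and $N$ for the total
photon number. The Kraus operators of $\cE_\eta$, labeled by multi-indices $j$,
are
\begin{equation}\label{eq:kraus}
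 \sqrt{(1-\eta)^{|j|}/j!}\;\eta^{N/2}a^j .
\end{equation}
The quantum-limited amplifier $\mathcal A$ of gain $1/t$ maps $\theta_x$ to
$\theta_{(1+x)/t-1}$. Its adjoint is $\mathcal A^\dagger=t^L\cE_t$ \cite{Ivan}.

Let $Q$ project onto the support of $\rho$. Data processing and Pinsker's
inequality give
\begin{equation}\label{eq:pinsker}
 \Tr(1-Q)(\rho_V\otimes\theta_{\nb})\le1-e^{-\epsilon}\le\epsilon,
 \qquad
 p_{\rm d}(\rho)\le\Tr\Pi(\rho_V\otimes\theta_{\nb_1})+\sqrt{\epsilon/2}.
\end{equation}

Suppose that $\nb\le\nb_*$. Then $t=1-(\eta_0-\eta_1)\nb$ lies in $[\eta_0,1)$, and
we can split the channel as $\cE_{\eta_0}=\cE_t\circ\cE_{\eta_0/t}$. Let $Q'$
project onto the support of the intermediate state $\cE_{\eta_0/t}(\rho)$. Then
\begin{align}
 \Tr\Pi(\rho_V\otimes\theta_{\nb_1})
 &\le\Tr(1-Q')\,\mathcal A(\rho_V\otimes\theta_{\nb_1})\label{eq:c1}\\
 &=\Tr(1-Q')\,\cE_{\eta_0/t}(\rho_V\otimes\theta_{\nb})\label{eq:c2}\\
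 &\le\Tr(1-Q)(\rho_V\otimes\theta_{\nb}).\label{eq:c3}
\end{align}
For Eq.~\eqref{eq:c1}, the operator $\mathcal A^\dagger(Q')=t^L\cE_t(Q')$ lies
between $0$ and $1$ and is supported within the support of $\cE_{\eta_0}(\rho)$.
It is therefore at most $1-\Pi$. Equation~\eqref{eq:c2} holds because our choice
of $t$ makes $(1+\nb_1)/t-1=\eta_0\nb/t$. For Eq.~\eqref{eq:c3}, the operator
$\cE_{\eta_0/t}^\dagger(1-Q')$ lies between $0$ and $1$ and has zero mean in
$\rho$, so it is at most $1-Q$. Together with Eq.~\eqref{eq:pinsker}, this proves
Proposition~\ref{prop:converse}(a).

\subsection{Converse above the threshold}

Above the threshold, no intermediate point makes the two thermal states equal.
We compare individual photon-number sectors instead. Let $\pi_m$ be the maximally
mixed $m$-photon state. Then
\begin{equation}\label{eq:pm}
 \theta_{\nb}=\sum_mp_m\pi_m,\qquad
 p_m=\binom{m+L-1}{m}q^m(1-q)^L=e^{-L(d(m/L)+o(1))},
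\end{equation}
where the estimate is uniform for bounded $m/L$. For an integer $K\ge0$, define
\[
 \Phi(X)=\eta_0^L(1-\eta_0)^K\sum_{|j|=K}\frac1{j!}\,
 \eta_0^{N/2}a^jXa^{\dagger j}\eta_0^{N/2}.
\]
We use the identities $\sum_{|j|=K}a^ja^{\dagger j}/j!=\binom{N+L+K-1}{K}$ and
$\sum_{|j|=K}a^{\dagger j}a^j/j!=\binom NK$. They give $\Phi(1)=v(N)$ and
$\Phi^\dagger(\pi_m)=v(m)\pi_{m+K}$, where
\[
 v(m)=\binom{m+L+K-1}{K}(1-\eta_0)^K\eta_0^{m+L}
\]
is a negative binomial probability, and so is at most $1$.

By Eq.~\eqref{eq:kraus}, $\Pi\Phi(Q)=0$. The operator $Y=\Phi(1-Q)$ thus satisfies
$\Pi v(N)=\Pi Y$ and $0\le Y\le1$. Hence
\[
 v(N)\Pi v(N)=Y\Pi Y\le Y .
\]
Take the mean in $\rho_V\otimes\pi_m$, divide by $v(m)$, and use
Eq.~\eqref{eq:pinsker}:
\begin{equation}
 v(m)\Tr\Pi(\rho_V\otimes\pi_m)\le\Tr(1-Q)(\rho_V\otimes\pi_{m+K})
 \le\epsilon/p_{m+K}.
\end{equation}
For $|m-L\nb_1|\le L^{2/3}$, choose $K=\lfloor x_*L\rfloor-m$. Stirling's formula
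and Eq.~\eqref{eq:chi2} give $v(m)=e^{-L(\chi_{\eta_0}(x_*)+o(1))}$. Therefore
$\Tr\Pi(\rho_V\otimes\pi_m)\le\epsilon\,e^{L(E+o(1))}$. These values of $m$ carry
all but $o(1)$ of the weight of $\theta_{\nb_1}$, and
Proposition~\ref{prop:converse}(b) follows from Eq.~\eqref{eq:pinsker}.

\section{Joint communication and change detection}\label{sec:joint}

\subsection{Lower bounds on the latency}

A code near capacity contains a frame that looks thermal even given the past.

\begin{lemma}\label{lem:window}
Fix $L$ and a sequence of codes with capacity gap $\delta$. For large $n$, the
following hold for the message-averaged state in the absence of a change.

(i) For some frame of $L$ consecutive output modes, the joint state $\omega$ of
the frame and of $V$ satisfies
$D(\omega\|\omega_V\otimes\theta_{\nb_0})\le2L\delta$. Here $V$ consists of all
earlier outputs and any idlers.

(ii) Suppose that the gap is measured from $C_{\rm E}$ and $\eta_0\ge1/2$. For
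some frame of $L$ consecutive input modes,
$D(\rho\|\rho_V\otimes\theta_{\nb})\le2L\delta$. Here $V$ consists of all earlier
outputs.
\end{lemma}

\begin{proof}
Let $M$, $R$, $A$, $B$, and $B'$ denote the message, idlers, input, output, and
lost light. Let $D_A$, $D_B$, and $D_{B'}$ be the QREs of the last three with
respect to $\theta_{\nb}$, $\theta_{\nb_0}$, and $\theta_{\nb-\nb_0}$. For an
$n$-mode state,
$S(\sigma)=ng(x)+(\Tr\sigma N-nx)g'(x)-D(\sigma\|\theta_x)$. Since $xg'(x)$ is
positive and increasing, the energy constraint gives
\begin{equation}\label{eq:deficit}
 S(B)\le nC-D_B,\qquad S(A)+S(B)-S(B')\le nC_{\rm E}-D_A-D_B+D_{B'} .
\end{equation}
Both are equalities if the mean photon number is exactly $n\nb$.

Without assistance, $I(M;B)\le S(B)$, so Fano's inequality gives
$D_B\le n\delta+o(n)$. With assistance, $M$ and $R$ are independent, and
\[
 I(M;BR)=I(MR;B)-I(R;B)\le S(A)+S(B)-S(B')-I(R;B).
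\]
Hence $D_A+D_B-D_{B'}+I(R;B)\le n\delta+o(n)$. Data processing gives
$D_{B'}\le D_A$. In both cases, therefore,
\[
 D(\omega_{RB}\|\omega_R\otimes\theta_{\nb_0})=D_B+I(R;B)\le n\delta+o(n).
\]
If $\eta_0\ge1/2$, the state of $B'$ is obtained from that of $B$ by further loss.
Then $D_{B'}\le D_B$, and in the assisted case $D_A\le n\delta+o(n)$.

Now cut the block into frames and apply the chain rule
\[
 D(\omega_{XYZ}\|\omega_X\otimes\theta\otimes\theta)
 =D(\omega_{XY}\|\omega_X\otimes\theta)+D(\omega_{XYZ}\|\omega_{XY}\otimes\theta).
\]
Each of the two bounded QREs becomes a sum of nonnegative terms, one per frame.
One of the $\lfloor n/L\rfloor$ complete frames contributes at most $2L\delta$.
For (ii), finally apply $\cE_{\eta_0}$ to the earlier inputs.
\end{proof}

Let the change occur just before the frame given by the lemma. If an alarm by the
end of the frame has probability at most $p$, the latency is at least $L(1-p)$.

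\textit{Lower bounds in Theorem~\ref{thm:assisted}.} Use
Lemma~\ref{lem:window}(ii) and Proposition~\ref{prop:converse} with
$\epsilon=2L\delta$. For $\nb\le\nb_*$, the choice $L=\lfloor1/(12\delta)\rfloor$
gives $p<1/2$. For $\nb>\nb_*$, the choice
$L=\lfloor\ln(1/\delta)/(E+2\zeta)\rfloor$ gives $p\to0$ for every $\zeta>0$.

\textit{Lower bound in Theorem~\ref{thm:unassisted}.} Use
Lemma~\ref{lem:window}(i), and let $\Pi$ project onto the kernel of $\omega$. The
postchange state is obtained by applying $\cE_{\eta_1/\eta_0}$ to the frame. As in
Eq.~\eqref{eq:pinsker},
\[
 \Tr\Pi(\omega_V\otimes\theta_{\nb_0})\le2L\delta,\qquad
 p\le\Tr\Pi(\omega_V\otimes\theta_{\nb_1})+\sqrt{L\delta}.
\]
On the sectors with $|m-L\nb_1|\le L^{2/3}$ we have
$\theta_{\nb_1}\le e^{L(D_{\rm th}+o(1))}\theta_{\nb_0}$. Thus $p\to0$ for
$L=\lfloor\ln(1/\delta)/(D_{\rm th}+\zeta)\rfloor$ and every $\zeta>0$.

\subsection{Entanglement-assisted transceiver}

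Let $\rho$ be an $L$-mode state with mean photon number $L\nb$. We need codes in
which \emph{every} codeword presents independent copies of $\rho$ to the channel.
The encoding of Hsieh, Devetak, and Winter \cite{HDW} does this, and we recall why
it applies when $\rho$ has infinite rank.

Share $k$ copies of a purification of $\rho$. Modulate with independent
Haar-random unitaries on the type classes of the eigenbasis of $\rho^{\otimes k}$.
These classes are finite dimensional, and the unitaries preserve
$\rho^{\otimes k}$. Each unitary can be transposed onto the idlers, so each joint
state of output and idlers has entropy $kS(B')$. Their average has entropy at
least $kS(A)+kS(B)-H_k$, where $H_k$ is the entropy of the type. Since
$S(\rho)<\infty$, we have $H_k=o(k)$. The classical-quantum coding theorem
\cite{Holevo} therefore achieves the rate $[S(A)+S(B)-S(B')]/L$ per mode. By the
equality case of Eq.~\eqref{eq:deficit} and $D_B\le D_A$, this rate is at least
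\begin{equation}
 C_{\rm E}-2D(\rho\|\theta_{\nb})/L .
\end{equation}

The in-line monitor measures $\{\Pi,1-\Pi\}$ on each frame. Without a change the
outcome is certain, so the joint state with the idlers is undisturbed. After a
change, each complete frame raises the alarm independently with probability
$p_{\rm d}(\rho)$. The latency is at most $L+L/p_{\rm d}(\rho)$.

The pilot state of Eq.~\eqref{eq:pilot} gives gap $\delta$ with $L=O(1/\delta)$.
The state of Proposition~\ref{prop:construction} gives gap $\delta$ with
$L=(1+o(1))\ln(1/\delta)/E'$. This completes the proof of
Theorem~\ref{thm:assisted}.

\subsection{Unassisted transceiver}

Without assistance, only the \emph{output} has to look thermal. The input may
contain a pattern that the loss conceals, and this removes the threshold.

\begin{proposition}\label{prop:alphabet}
There is $c>0$ such that, for all large $L$, there are a projector $Q$ on $L$ modes
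and an ensemble of $L$-mode input states with the following properties. The mean
photon number of the ensemble is less than $L\nb$. Its Holevo information through
$\cE_{\eta_0}$ is at least $LC-e^{-cL}$. Every member $\psi$ satisfies
\[
 \Tr Q\,\cE_{\eta_0}(\psi)=1,\qquad \Tr Q\,\cE_{\eta_1}(\psi)\le1/2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:alphabet}. Take the members of the ensemble as
the letters of a code. By the coding theorem with an input constraint
\cite{Holevo}, strings of such letters achieve the Holevo information within the
energy budget. The monitor measures $\{Q,1-Q\}$ on each frame. It never disturbs a
prechange codeword, and its latency is at most $3L$ for every message. Taking
$L=\lceil\ln(1/\delta)/c\rceil$ completes the proof of
Theorem~\ref{thm:unassisted}.

\section{Conclusion}\label{sec:conclusion}

All the transceivers above have infinite QRE, yet their latencies differ
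exponentially. Without assistance, a latency logarithmic in the inverse capacity
gap is necessary and sufficient to eliminate false alarms. Near the assisted
capacity, with $\eta_0\ge1/2$, an in-line monitor can match this scaling exactly
when the tap removes more than $1-\eta_0$ photons per mode.

Several questions remain open. The factor of two in Theorem~\ref{thm:assisted}
comes from changes that occur inside a frame, and we have not removed it. We have
not determined the constant in Theorem~\ref{thm:unassisted}, the frame exponent
for all $\eta_1<\eta_0(1-\eta_0)$, or the order of $\tau_{\rm E}(\delta)$ for
$\nb\le\nb_*$. The constructions are existence results, and we do not give
efficient circuits for them.

Zero false alarms is also an idealization tied to pure loss. With $\nb_{\rm B}$
thermal photons per environment mode, the environment of a frame is in the vacuum
with probability at least $1-L\nb_{\rm B}$. The same monitors then have false-alarm
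probability at most $L\nb_{\rm B}$ per frame. The optimal trade-off with noise is
not addressed here.

\appendix

\section{Polynomial checks}\label{app:checks}

For $z\in\mathbb C^L$ let $\ket z$ be the coherent state, and put
$T_w=\pi^{-L}\int w(z)\ket z\bra z\,d^{2L}z$. We use two standard facts about
heterodyne statistics. First, $\Tr\theta_xT_w$ is the mean of $w$ when the $z_i$
are independent circular Gaussians of variance $1+x$. Second, $\Tr\pi_mT_w$ is the
mean of $w$ when $z$ has a uniform direction and $|z|^2$ is an independent gamma
variable of shape $L+m$. If $w$ depends only on $|z|$, then $T_w$ equals this
scalar on the $m$-photon sector. The $k$th moment of that gamma variable is the
rising factorial $(L+m)_k$.

For a polynomial $F$, antinormal and normal ordering give, on vectors with finitely
many photons,
\begin{equation}\label{eq:order}
 F(a)F(a)^\dagger=T_{|F|^2}
 =\sum_j\frac1{j!}\,(\partial^jF)(a)^\dagger\,(\partial^jF)(a).
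\end{equation}
The last form is the identity of Newman and Shapiro \cite{NewmanShapiro}.

Let $\cK_F$ be the kernel of $F(a)$. Precisely, it is the orthogonal complement of
the vectors $F(a)^\dagger f$, where $f$ has finitely many photons. Let $Q_F$ project
onto $\cK_F$. Since $a_is^{N/2}=\sqrt s\,s^{N/2}a_i$, for $0<s<1$ we have
\begin{equation}\label{eq:cov}
 s^{N/2}a^j\,\cK_G\subseteq\cK_F,\qquad F(z)=G(z/\sqrt s).
\end{equation}
By Eq.~\eqref{eq:kraus}, a state supported on $\cK_G$ is thus mapped by $\cE_s$ to
a state supported on $\cK_F$.

Finally, $Q_Ff=Q_F(1-F(a))^\dagger f$. For every state $\omega$ that is diagonal in
the Fock basis, it follows that
\begin{equation}\label{eq:miss}
 \Tr Q_F\,\omega\le\Tr\omega\,T_{|1-F|^2}.
\end{equation}

\section{Nearly thermal frames above the threshold}\label{app:thermal}

We prove Proposition~\ref{prop:construction}. Fix $X>\nb$ with $d(X)>E'$. Put
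$K=\lceil XL/(1-\eta_0)\rceil$ and $m_1=\lceil L\nb_1+L^{2/3}\rceil$. Let the
$\xi_j$ be independent standard complex Gaussians, and define
\[
 G=\sum_{k=0}^KG_k,\qquad
 G_k(z)=\sum_{|j|=k}\xi_j\sqrt{\frac{c_k\,k!}{j!}}\;z^j,\qquad
 c_0=L^3,\quad c_k=\frac{\eta_0^k}{(L+m_1)_k}\ \ (k\ge1).
\]
Then $\Sigma(z):=\bE|G(z)|^2=\sum_kc_k|z|^{2k}$. Write $r_k(m)=c_k(L+m)_k$.

Let $\theta'=\sum_mp'_m\pi_m$ be the thermal state with $q$ replaced by
$q'=qe^{2/L}$. Our state will be
\begin{equation}\label{eq:rhos}
 \rho_s\propto s^{N/2}Q_G\,\theta'\,Q_G\,s^{N/2}
\end{equation}
for a suitable $G$ and a suitable $s\in[e^{-3/L},e^{-1/L}]$.

\subsection{The kernel holds almost all of the thermal state}

We show that, with probability $1-o(1)$,
\begin{equation}\label{eq:eps0}
 \epsilon_0:=\Tr(1-Q_G)\theta'\le e^{-L(E'-o(1))}.
\end{equation}
Let $b=c_KK!/L=e^{-O(L)}$. Let $\Omega$ be the event
$|\xi_{(K,0,\dots,0)}|^2\ge1/L$, which has probability $1-o(1)$. On $\Omega$, the
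term $j=(K,0,\dots,0)$ of Eq.~\eqref{eq:order} gives $T_{|G|^2}\ge b$. Hence
$T_{|G|^2+b}\le2T_{|G|^2}$.

Define the radial weight $w=\Sigma/\ln(e+\Sigma/b)$, which is bounded away from
zero. For a coherent state $\ket\alpha$, put $h=T_w^{-1}\ket\alpha$. Then
$\langle\alpha|f\rangle=\bra hT_w\ket f$. The Cauchy--Schwarz inequality in the
integral defining $T_w$ gives
\[
 |\langle\alpha|f\rangle|^2\le
 \bra hT_{w^2/(|G|^2+b)}\ket h\,\bra fT_{|G|^2+b}\ket f .
\]
Therefore, on $\Omega$,
\begin{equation}\label{eq:CS}
 \bra\alpha(1-Q_G)\ket\alpha
 =\sup_f\frac{|G(\alpha)|^2|\langle\alpha|f\rangle|^2}{\bra fT_{|G|^2}\ket f}
 \le2\int\frac{|G(\alpha)|^2}{|G(z)|^2+b}\,w(z)^2\,|\langle z|h\rangle|^2\,
 \frac{d^{2L}z}{\pi^L}.
\end{equation}

To average over $G$, write $G(\alpha)=\lambda G(z)+Y$, with $Y$ a centered Gaussian
independent of $G(z)$. Then $\Sigma(\alpha)=|\lambda|^2\Sigma(z)+\bE|Y|^2$. The
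standard bound $\int_0^\infty e^{-u}(u+y)^{-1}du\le\ln(1+1/y)$ gives
\[
 \bE\frac{|G(\alpha)|^2}{|G(z)|^2+b}
 \le|\lambda|^2+\bE|Y|^2\,\frac{\ln(1+\Sigma(z)/b)}{\Sigma(z)}
 \le\frac{\Sigma(\alpha)}{w(z)} .
\]
The right side of Eq.~\eqref{eq:CS} thus has mean at most
$2\Sigma(\alpha)\bra\alpha T_w^{-1}\ket\alpha$.

Next, average over the Gaussian law of $\alpha$ that represents $\theta'$. Under this
law, the mean of $|\alpha|^{2k}e^{-|\alpha|^2}|\alpha|^{2m}/m!$ is
$p'_mq'^k(L+m)_k$. We obtain
\begin{equation}
 \bE[1_\Omega\,\epsilon_0]\le2\sum_mp'_m\,
 \frac{\sum_kq'^kr_k(m)}{\Tr\pi_mT_w}.
\end{equation}

We compare the denominator with $\Tr\pi_mT_\Sigma=\sum_kr_k(m)$. The gamma law of
$|z|^2$, reweighted by $\Sigma$, is a mixture of gamma laws of shape at most
$L+m+K$. By Markov's inequality, at least half of its mass lies on
$|z|^2\le2(L+m+K)$. On that set $\ln(e+\Sigma/b)=O(L\ln(L+m))$. Hence
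\begin{equation}\label{eq:laplace}
 \bE[1_\Omega\,\epsilon_0]\le\sum_mO(L\ln(L+m))\,p'_m\,
 \frac{\sum_kq'^kr_k(m)}{\sum_kr_k(m)} .
\end{equation}

The last fraction is at most $1$, so the terms with $m>XL$ contribute at most
$e^{-L(d(X)-o(1))}$. For $m=xL\le XL$ and $k=\kappa L\le K$ we have, uniformly,
\[
 \ln r_k(m)=L\int_0^\kappa\ln\frac{\eta_0(1+x+u)}{1+\nb_1+u}\,du+o(L).
\]
For $\eta\le\eta_0$, the maximizing $\kappa$ in Eq.~\eqref{eq:chi} is at most
$X/(1-\eta_0)$. The fraction is therefore
$\exp\{-L[\chi_{\eta_0}(x)-\chi_{q\eta_0}(x)+o(1)]\}$. Also
$p'_m=e^{-L(d(x)+o(1))}$. Thus the sum \eqref{eq:laplace} is at most
$e^{-L(E'-o(1))}$, and Markov's inequality gives Eq.~\eqref{eq:eps0}.

\subsection{The check rejects tapped light}

By Eq.~\eqref{eq:cov}, $\cE_{\eta_0}(\rho_s)$ is supported on $\cK_F$, where
$F(z)=G(z/\sqrt{s\eta_0})/G_0$. Let
\[
 Z=\sum_{k=1}^K\eta_0^{-k}\Tr\pi_{m_1}T_{|G_k|^2},\qquad \bE Z=K .
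\]
With probability $1-o(1)$, we have $Z\le L^{3/2}$ and $|G_0|^2\ge L^2$. Fix a
polynomial $G$ that satisfies these two bounds and Eq.~\eqref{eq:eps0}.

Homogeneous polynomials of different degrees are orthogonal on spheres, and
$\Tr\pi_mT_{|G_k|^2}$ increases with $m$. For all $m\le m_1$ and all allowed $s$,
Eq.~\eqref{eq:miss} thus gives
\[
 \Tr Q_F\pi_m\le|G_0|^{-2}\sum_{k=1}^K(s\eta_0)^{-k}\Tr\pi_mT_{|G_k|^2}
 \le e^{3K/L}\,\frac{Z}{|G_0|^2}=O(L^{-1/2}).
\]
The weight of $m>m_1$ in $\theta_{\nb_1}$ is $o(1)$. Hence, uniformly in $s$,
\begin{equation}\label{eq:reject}
 \Tr Q_F\,\theta_{\nb_1}=o(1).
\end{equation}

\subsection{Energy and relative entropy}

Let $\vartheta_s=\nu\,s^{N/2}\theta's^{N/2}$ be the thermal state with ratio $sq'$.
Its normalization is $\nu=[(1-sq')/(1-q')]^L=O(1)$. The operator
$U=\sqrt\nu\,s^{N/2}Q_G\sqrt{\theta'}$ satisfies
$\|U-\sqrt{\vartheta_s}\|_2^2\le\nu\epsilon_0$, and
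$\rho_s=UU^\dagger/\|U\|_2^2$. Apply the Araki--Yamagami inequality
$\||A|-|B|\|_2\le\sqrt2\,\|A-B\|_2$ \cite{Araki} to $U^\dagger$ and
$\sqrt{\vartheta_s}$. It shows that
\[
 H:=\sqrt{\rho_s}-\sqrt{\vartheta_s}\quad\text{satisfies}\quad
 \|H\|_2^2=O(\epsilon_0).
\]
In particular, $\|\rho_s-\vartheta_s\|_1=O(\sqrt{\epsilon_0})$. Since
$s\le e^{-1/L}$, the mean of $e^{N/L}$ is $O(1)$ in both states. The sectors
$N>L^3$ therefore contribute $O(e^{-L^2/2})$ to the mean of $N$ in either state.

It follows that $\Tr N(\rho_s-\vartheta_s)=o(1)$. At the two endpoints of the range
of $s$, we have $\Tr N\vartheta_s=L\nb\mp\nb(1+\nb)+o(1)$. By continuity, some $s$
gives $\Tr N\rho_s=L\nb$. We fix that $s$.

For $0\le r\le1$ and $0<t\le1$,
\begin{equation}\label{eq:scalar}
 r\ln(r/t)-r+t\le(\sqrt r-\sqrt t)^2(2-\ln t).
\end{equation}
To see this, put $y=\sqrt{r/t}$ and
$\phi(y)=(y-1)^2(2+2\ln^+y)-(2y^2\ln y-y^2+1)$. Then $\phi(1)=\phi'(1)=0$. For $y<1$
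we have $\phi'=4(y-1-y\ln y)\le0$, and for $y>1$ we have $\phi''=6-4/y-2/y^2\ge0$.
Thus $\phi\ge0$, and Eq.~\eqref{eq:scalar} follows from $2\ln^+y\le-\ln t$.

Apply Eq.~\eqref{eq:scalar} to each pair of eigenvalues of $\rho_s$ and
$\vartheta_s$, weighted by the squared overlap of the eigenvectors. This gives
\[
 D(\rho_s\|\vartheta_s)\le\Tr\bigl[(2-\ln\vartheta_s)H^2\bigr]
 =O\bigl(L^3\epsilon_0+e^{-L^2/2}\bigr).
\]
Here we used $-\ln\vartheta_s=O(L+N)$, and $H^2\le2(\rho_s+\vartheta_s)$ for the
sectors $N>L^3$. Since $\rho_s$ and $\theta_{\nb}$ have the same mean photon number,
\[
 D(\rho_s\|\theta_{\nb})=D(\rho_s\|\vartheta_s)-D(\theta_{\nb}\|\vartheta_s)
 \le e^{-L(E'-o(1))}.
\]
Pinsker's inequality now gives $\|\cE_{\eta_1}(\rho_s)-\theta_{\nb_1}\|_1=o(1)$. By
Eq.~\eqref{eq:reject}, $p_{\rm d}(\rho_s)=1-o(1)$. This proves
Proposition~\ref{prop:construction}.

\section{Unassisted frames for an arbitrary tap}\label{app:alphabet}

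We prove Proposition~\ref{prop:alphabet}. A frame has $\ell=L-1$ modes in coherent
states and one further mode that enforces the check. Below, ``exponentially small''
means at most $e^{-c\ell}$ for some $c>0$ and all large $\ell$.

\begin{lemma}\label{lem:hidden}
There is $c_1>0$ such that, for all large $\ell$, there are a probability law $\mu$
on $\mathbb C^\ell$ with $\bE_\mu|\alpha|^2=\ell\nb_0$ and a polynomial $P$
satisfying
\begin{equation}\label{eq:hidden}
 \bigl\|\bE_\mu\ket\alpha\bra\alpha-\theta_{\nb_0}\bigr\|_1\le e^{-c_1\ell},\qquad
 \mu(|P|<1)\le e^{-c_1\ell},\qquad
 \Tr\theta_{\nb_1}T_{|P|^2}\le e^{-c_1\ell}.
\end{equation}
\end{lemma}

The first three subsections prove the lemma, and the fourth completes the frame.

\subsection{A faint angular pattern}

Let $\gamma$ be the circular Gaussian law of variance $\nb_0$. Put
$q_0=\nb_0/(1+\nb_0)$, $A_0=k!\,\nb_0^k$, and $A_1=k!\,(1+\nb_1)^k$. Since
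$\nb_0/(1+\nb_1)>q_0$, we can fix $k$ so large that
\begin{equation}\label{eq:k}
 \frac{2q_0^k\ln q_0^{-k}}{1-q_0^k}<\frac{A_0}{4A_1}.
\end{equation}
Fix $R$ with $\bE_\gamma[|\alpha|^{2k}1_{|\alpha|\le R}]\ge A_0/2$, and define
\[
 d\gamma_\pm=\bigl[1\pm2\lambda\,\mathrm{Re}(\alpha^k)\,1_{|\alpha|\le R}\bigr]d\gamma,
 \qquad u=\frac{\lambda A_0}{2A_1}.
\]
Here $\lambda>0$ is fixed so small that $4\lambda R^k\le1$ and $uR^k<1$. The laws
$\gamma_\pm$ have the same radial distribution as $\gamma$, and their average is
$\gamma$.

The states $\omega_\pm=\bE_{\gamma_\pm}\ket\alpha\bra\alpha$ differ from each other by
a phase rotation. They differ from $\theta_{\nb_0}$ only in the Fock matrix entries
$(m,m+k)$ and $(m+k,m)$. These entries have modulus at most
$\lambda t_{m+k}\sqrt{(m+k)!/m!}$, where $t_m=(1-q_0)q_0^m$.

Operator concavity of the logarithm gives the standard bound \cite{GaoRouze}
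\[
 D(\omega_\pm\|\theta_{\nb_0})\le\sum_{m\ne m'}|(\omega_\pm)_{mm'}|^2\,
 \frac{\ln t_m-\ln t_{m'}}{t_m-t_{m'}} .
\]
It passes to infinite dimension by truncation in the Fock basis. Using
$\sum_mt_m(m+k)!/m!=k!\,(1+\nb_0)^k$ and Eq.~\eqref{eq:k}, we find
\begin{equation}\label{eq:I}
 I:=D(\omega_\pm\|\theta_{\nb_0})\le
 2\lambda^2A_0\,\frac{q_0^k\ln q_0^{-k}}{1-q_0^k}
 <\frac{\lambda^2A_0^2}{4A_1}=u^2A_1 .
\end{equation}

The polynomials $1\pm uz^k$ respond to the pattern more strongly than this. The
uniform mean of $\ln|1\pm u\alpha^k|^2$ on any circle about the origin is
nonnegative. For $|\alpha|\le R$, only the first term of its power series correlates
with $\mathrm{Re}(\alpha^k)$. Hence
\begin{equation}\label{eq:response}
 \bE_{\gamma_\pm}\ln|1\pm u\alpha^k|^2\ge\lambda uA_0=2u^2A_1,
 \qquad
 \Tr\theta_{\nb_1}T_{|1\pm uz^k|^2}=1+u^2A_1 .
\end{equation}

\subsection{Hiding the pattern}

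Choose $I<r'<r<u^2A_1$ and $J=\lceil e^{r\ell}\rceil$. Draw independent uniform sign
strings $\sigma^1,\dots,\sigma^J\in\{\pm\}^\ell$. Let $\mu$ be the uniform mixture of
the $J$ product laws $\bigotimes_i\gamma_{\sigma^j_i}$. The first bound in
Eq.~\eqref{eq:hidden} is then an instance of quantum soft covering \cite{ChengGao}.
We include the usual argument because the dimension is infinite.

Write $\omega_\sigma=\bigotimes_i\omega_{\sigma_i}$. Its mean over $\sigma$ is the
$\ell$-mode state $\theta=\theta_{\nb_0}$. Let $\tilde\omega_\sigma$ be its pinching
by total photon number, which commutes with $\theta$. Put
$M=\lceil2\ell\nb_0\rceil$, and let $\Pi_\sigma$ be the spectral projector
$\{\tilde\omega_\sigma\le e^{r'\ell}\theta,\ N\le M\}$. For $0<t\le1$, Markov's
inequality and data processing for the Petz--R\'enyi divergence give
\[
 \Tr(1-\Pi_\sigma)\omega_\sigma\le\Tr\theta\,1_{N>M}
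 +e^{-tr'\ell}\bigl(\Tr\omega_+^{1+t}\theta_{\nb_0}^{-t}\bigr)^\ell .
\]
The one-mode trace is finite because $\omega_+\le2\theta_{\nb_0}$. Its logarithm is
$tI+o(t)$. The right side is thus exponentially small for a small fixed $t$. By
gentle measurement, $Y_\sigma=\Pi_\sigma\omega_\sigma\Pi_\sigma$ is exponentially
close to $\omega_\sigma$ in trace norm.

The pinching inequality gives $Y_\sigma\le(M+1)e^{r'\ell}\theta$. H\"older's
inequality gives $\|Y\|_1\le\|\theta^{-1/4}Y\theta^{-1/4}\|_2$. Therefore
\[
 \bE\Bigl\|\frac1J\sum_jY_{\sigma^j}-\bE Y_\sigma\Bigr\|_1^2
 \le\frac1J\,\bE\Tr\bigl(Y_\sigma\theta^{-1/2}\bigr)^2\le(M+1)e^{-(r-r')\ell}.
\]
We fix sign strings for which $\|\bE_\mu\ket\alpha\bra\alpha-\theta\|_1$ is
exponentially small.

\subsection{A polynomial that recognizes the pattern}

Put $\zeta=(u^2A_1-r)/4>0$. With independent standard complex Gaussians $\xi_j$, let
\[
 P(z)=e^{-\ell(u^2A_1-\zeta)}\sum_{j=1}^J\xi_j\prod_{i=1}^\ell(1+\sigma^j_iuz_i^k).
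\]
By Eq.~\eqref{eq:response}, the mean of $\Tr\theta_{\nb_1}T_{|P|^2}$ is at most
$Je^{-\ell(u^2A_1-2\zeta)}\le2e^{-2\zeta\ell}$.

Draw $\alpha$ from the $j$th component of $\mu$. The function $|1\pm u\alpha^k|^{-1}$
is integrable, since the zeros are simple. By Eq.~\eqref{eq:response} and Chernoff's
bound, except with exponentially small probability,
\[
 \prod_i|1+\sigma^j_iu\alpha_i^k|^2\ge e^{\ell(2u^2A_1-\zeta)} .
\]
For such $\alpha$, the value $P(\alpha)$ is a complex Gaussian of variance at least
$e^{\zeta\ell}$. It has modulus less than $1$ with probability at most
$e^{-\zeta\ell}$. By Markov's inequality, one choice of the $\xi_j$ satisfies both
remaining bounds in Eq.~\eqref{eq:hidden}. This proves Lemma~\ref{lem:hidden}.

\subsection{The check mode}

Let $K=\lfloor c_2\ell\rfloor$, with $c_2>0$ so small that
$[2(1+\nb_1)/\eta_0]^K\le e^{c_1\ell/2}$. Draw $\alpha$ from $\mu$ and,
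independently, a circular Gaussian $\beta$ of variance $\nb$. Call the letter
$(\alpha,\beta)$ admissible if $|P(\alpha)|\ge1$ and $|\beta|^2\le K/2$. Inadmissible
letters have exponentially small probability. For an admissible letter, transmit
$\ket{\alpha/\sqrt{\eta_0}}\otimes\ket\phi$, where
\begin{equation}
 \ket\phi\propto\sum_{j\ge0}\sum_{m=0}^{K-1}
 \frac{w^j\beta^m}{\sqrt{(m+jK)!}}\,\ket{m+jK},
 \qquad w=\frac{\sqrt{K!/2^K}}{P(\alpha)} .
\end{equation}
Since $(m+jK)!\ge m!\,(K!)^j$, the $j$th block has at most $2^{-jK}$ times the squared
norm of the block $j=0$. That block is the coherent state $\ket\beta$ cut off at
$K\ge2|\beta|^2$ photons. Thus $\ket\phi$ is exponentially close to $\ket\beta$,
uniformly over admissible letters. Its mean photon number is at most
$|\beta|^2+O(K2^{-K})$.

\textit{Detection.} We have $a^K\ket\phi=w\ket\phi$. By Eq.~\eqref{eq:cov}, the
prechange output of every admissible letter is supported on $\cK_F$, where
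\[
 F(z,y)=1-\sqrt{(2/\eta_0)^K/K!}\;P(z)\,y^K .
\]
Take $Q=Q_F$. Equations~\eqref{eq:miss} and \eqref{eq:hidden} give
\[
 \Tr Q\,\theta_{\nb_1}\le e^{-c_1\ell}\,[2(1+\nb_1)/\eta_0]^K\le e^{-c_1\ell/2}.
\]
The average prechange output of the admissible letters is exponentially close to
$\theta_{\nb_0}$. By data processing, their average postchange output is exponentially
close to $\theta_{\nb_1}$. By Markov's inequality, the letters whose postchange output
passes $Q$ with probability above $1/2$ have exponentially small probability. Discard
these and the inadmissible letters. Choose $c_3>0$ so that both the discarded
probability and the excess energy $O(K2^{-K})$ are at most $\varepsilon^2$, where
$\varepsilon=e^{-c_3\ell}$.

\textit{Energy.} Discard also the letters with $|\beta|^2>y_0:=c_3\nb\ell$, an event of
probability $\varepsilon$. On this event the conditional mean of
$|\alpha|^2/\eta_0+|\beta|^2$ is $L\nb+y_0$. The remaining ensemble therefore has mean
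photon number at most
\[
 \frac{L\nb(1-\varepsilon)-y_0\varepsilon}{1-\varepsilon-\varepsilon^2}+\varepsilon^2,
\]
which is less than $L\nb$ for large $\ell$.

\textit{Holevo information.} We use Winter's continuity bound \cite{Winter}. Consider
two $L$-mode states with mean photon number at most $W$ and trace distance at most
$\epsilon\le1/2$. Their entropies differ by at most
$2\epsilon L\,g(W/(L\epsilon))+h_2(\epsilon)$, where $h_2$ is the binary entropy. This
is exponentially small when $\epsilon$ is exponentially small and $W=O(L)$.

The average prechange output of the remaining ensemble is exponentially close to
$\theta_{\nb_0}$, so its entropy is exponentially close to $LC$. Each individual output
is pure on the first $\ell$ modes. On the last mode it has $O(L)$ photons and is
exponentially close to a coherent state, so its entropy is exponentially small. The
Holevo information is therefore at least $LC-e^{-cL}$ for some $c>0$. This proves
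Proposition~\ref{prop:alphabet}.

\end{document}
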